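# Over-fitting of a Gaussian unit and the Voronoi diagram of the inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Gaussian unit trained on $n$ samples of Gaussian noise is known to shrink its width and to lower the squared error sum by at least about $2\log n$. In this article, we ask how this amount depends on where the inputs lie. For inputs in general position and of moderate precision, we show that it equals $2\log F+O(\log\log n)$, where $F$ counts the faces of their Voronoi diagram. For arbitrary inputs in $\mathbf R^d$, it is at most $2\lceil d/2\rceil\log n+O(\log\log n)$. Inputs on a one-dimensional set attain this bound. The trained unit is then narrow but not local: it fits $\lceil d/2\rceil$ distant groups of samples at once, with an output weight exponential in a power of $n$. We extend the formula to networks without strong cancellation, and show that two nearly linearly dependent units can over-fit more than twice as much as one.**

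## I. Introduction

The penalty in a model selection criterion has to pay for the part of the noise that the model absorbs. For neural networks and radial basis function networks, this degree of over-fitting cannot be found by counting parameters, since redundant units are not identifiable. It has a limit law under suitable bounds on the parameters [19], but without such bounds it can grow like $\log n$ [7][9][11].

Hagiwara and Fukumizu [10] studied one Gaussian unit trained under Gaussian noise. They compared wide units, whose degree of over-fitting is $o(\log n)$, with narrow units, which reach $(2-\epsilon)\log n$, and concluded that the trained width tends to zero. The value $2\log n$ is what a spike on the largest noise sample gains. Their framework allows any input distribution on a cube, so it is natural to ask whether such a spike is always nearly the best fit. Which inputs make a Gaussian unit over-fit most?

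In this article, we answer this question. A narrow unit whose center is far from the data is almost zero on every input, but a large output weight can compensate for that. The unit then sees the inputs nearest to its center. There can be several of them, far from one another, and the possible sets are the faces of the Voronoi diagram. We show that the number of faces determines the degree of over-fitting, including its leading constant. To our knowledge, neither this relation nor the worst-case constant was known.

Section II gives the framework. Section III states the formula and a bound valid for all inputs. Section IV describes the trained unit, constructs the worst inputs and treats networks. Section V concludes. The proofs of the general bounds are in the Appendix.

## II. Framework of regression estimation

Let $0<K<M$ and $n\ge16$. The inputs $\mathbf X=(X_1,\dots,X_n)$ lie in $[-K,K]^d$, and repetitions are allowed. The outputs $\mathbf Y=(Y_1,\dots,Y_n)$ are i.i.d. $N(0,1)$ and independent of $\mathbf X$. As in [10], a Gaussian unit is

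$$g(x)=\exp\{-\|x-b\|^2/2b_0\},\qquad b_0>0,\quad b\in[-M,M]^d .$$

Write $\boldsymbol g=(g(X_1),\dots,g(X_n))$ and $Z(\boldsymbol g)=\langle\mathbf Y,\boldsymbol g\rangle/\|\boldsymbol g\|$. The degree of over-fitting is

$$T=\|\mathbf Y\|^2-\inf_{c,g}\|\mathbf Y-c\boldsymbol g\|^2=\sup_gZ^2(\boldsymbol g).\tag{1}$$

The infimum need not be attained. We call a fit *near-optimal* if its squared error sum is within $1$ of the infimum.

Let $\mathcal X$ be the set of distinct inputs, and let $S(b)$ be the set of points of $\mathcal X$ nearest to $b$. Define

$$\mathcal D=\{S(b):b\in(-M,M)^d\},\qquad F=|\mathcal D|.$$

Thus $F$ counts the Voronoi faces, of all dimensions, that meet the open cube. Let $F_0$ count the affinely independent members of $\mathcal D$. Every singleton belongs to $\mathcal D$, and $S(b)$ is determined by any maximal affinely independent subset of it. Hence $|\mathcal X|\le F_0\le F\le n^{d+1}$. The inputs are in *general position* if $S(b)$ is affinely independent for all $b\in[-M,M]^d$. In that case $F_0=F$.

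We also need a measure of degeneracy. Let $\nu$ be the maximum of $|S(b)|$ on $[-M,M]^d$, and let $P_x=\{b\in[-M,M]^d:x\in S(b)\}$ be the cell of $x$. Let $\eta$ be the smallest positive value of

$$\frac{\|y-v\|^2-\|x-v\|^2}{4dM^2},\qquad x,y\in\mathcal X,\quad v\text{ a vertex of }P_x,\tag{2}$$

with $\eta=1$ if there is none. Throughout, we set

$$L=\log n+\nu+\log(1/\eta),\qquad k=\lceil d/2\rceil .$$

The letter $C$ denotes positive constants that depend only on $d$ and, for networks, on the number of units. An event holds *with high probability* (w.h.p.) if its conditional probability given $\mathbf X$ is at least $1-C/\log n$. Terms written $O_P(\cdot)$ refer to i.i.d. inputs and may depend on their distribution.

## III. Probabilistic bounds for $\sup Z^2(\boldsymbol g)$

*Theorem 1:* For every $\mathbf X$, w.h.p.,

$$2\log F_0-C\log\log n\ \le\ T\ \le\ 2\log F+C\log L .\qquad\square$$

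The proof is in the Appendix. The gap $\eta$ enters only through an iterated logarithm, so a very weak condition on the inputs makes the two sides agree. Either of the following suffices in general position.

*Assumption 1:* Each coordinate of each $X_i/M$ is a ratio of integers of absolute value at most $2^B$, where $B\ge1$.

*Assumption 2:* The inputs are i.i.d. from a finite mixture. Each component is the image of a bounded density on a cube $[0,1]^p$ under a map that is real analytic near that cube. Constant maps, which give atoms, are allowed.

*Corollary 1:*

(a) Under Assumption 1, $\log(1/\eta)\le CB$. If the inputs are also in general position, then w.h.p. $|T-2\log F|\le C\log(B+\log n)$.

(b) Under Assumption 2, $\log(1/\eta)=O_P(\log n)$. If also every sphere has probability zero, then

$$T=2\log F+O_P(\log\log n).\qquad\square$$

**Proof.** A vertex $v$ of $P_x$ solves a nonsingular system of $d$ equations, each of the form $v_l=\pm M$ or $2\langle v,y-x\rangle=\|y\|^2-\|x\|^2$. By Cramer's rule, a positive value of (2) equals $R_1/R_2$. Here $R_1,R_2$ come from a finite list of integer polynomials and are evaluated at no more than $d+2$ distinct points $X_i/M$. We have $|R_2|\le C$. Under Assumption 1, $R_1\ne0$ implies $|R_1|\ge2^{-CB}$.

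Under Assumption 2, compose $R_1$ with the analytic maps. The result either vanishes identically or, by the standard sublevel estimate that follows from Weierstrass preparation, is at most $t$ in absolute value on a set of volume $O(t^\alpha)$ for some $\alpha>0$. A union bound over $Cn^{d+2}$ choices gives $\log(1/\eta)=O_P(\log n)$.

If $S(b)$ is affinely dependent, one of its points lies in the affine hull of an affinely independent set of others, and hence on the smallest sphere through them. This has probability zero in (b). In general position $\nu\le d+1$ and $F_0=F$, so Theorem 1 gives both formulas. □

The next theorem needs no condition on the inputs.

*Theorem 2:* For every $\mathbf X$, w.h.p.,

$$T\le2\lceil d/2\rceil\log n+C\log\log n .\qquad\square$$

The proof is in the Appendix. The largest possible order of $F$ is classically $n^{\lceil d/2\rceil}$ [15]. However, Theorem 2 does not follow from this and Theorem 1, because $L$ can be arbitrarily large.

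For $d\le2$, the two theorems give $T=2\log n+O(\log\log n)$ w.h.p. for all distinct inputs. The same value holds for uniform inputs in a ball of any dimension, where $\mathbf EF=O(n)$ by Dwyer [5]. In contrast, any two points on half a turn of a helix in $\mathbf R^3$ are Voronoi neighbors, through a bitangent sphere whose center stays in a bounded region [6, Section 2.1]. Uniform inputs on this arc therefore give $T=4\log n+O_P(\log\log n)$ when the cube contains that region.

Earlier results for regression networks give lower bounds [7][9][10], or upper bounds of order $\log n$ for bounded classes [8]. Precise results are available for scale-space fields in white noise [21] and for scan statistics on lattices [14][20]. There the observations fill a region, and the dependence on the inputs found here does not appear.

The normalized vectors $(g(X_i)^2/\|\boldsymbol g\|^2)_i$ form an exponential family. The supports of the limit points of such a family are known to be the faces of a polytope [1][18], and Dowty [3] relates the Fisher volume of a logistic model to its design. Our results need two further facts. The whole family is not much larger than its set of faces, and the overlaps between faces cost nothing in the leading term.

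## IV. Over-fitting behavior of Gaussian units

### A. Theoretical result

In [10], over-fitting is suppressed by the restriction $\|\boldsymbol g\|^2\ge\delta n$ with a fixed $\delta$. We let $\delta\in(0,1)$ depend on $n$, and write $T(\delta)$ for the supremum of $Z^2(\boldsymbol g)$ under this restriction.

*Theorem 3:* For every $\mathbf X$ and $\delta$, w.h.p.,

$$T(\delta)\le2\log n+C\log\log(n/\delta).\qquad\square$$

The proof is in the Appendix. Even $\delta=\exp(-n^{o(1)})$ thus keeps the leading term at or below $2\log n$ for all inputs. This tells us what a unit must look like in order to do better.

*Corollary 2:* For each $a>0$ there is $\gamma=\gamma(a,d)>0$ with the following property. If $n$ is large and $F_0\ge n^{1+a}$, then w.h.p. every near-optimal fit satisfies

$$|c|>\exp(n^\gamma),\qquad\min_i\|X_i-b\|^2>2n^\gamma b_0 .\qquad\square$$

**Proof.** Take $\delta=n^{-1}\exp(-2n^\gamma)$ with $\gamma$ small. By Theorems 1 and 3, $T(\delta)<T-1$ for large $n$. Every near-optimal fit therefore has $\|\boldsymbol g\|<\exp(-n^\gamma)$, which gives the second inequality. Also $T-1\le2c\langle\mathbf Y,\boldsymbol g\rangle\le2|c|\,\|\boldsymbol g\|\sqrt T$, so $|c|\,\|\boldsymbol g\|\ge1$. This gives the first. □

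### B. Example

We use the higher-dimensional form of the classical configuration of two skew lines (see [6]). Regard $\mathbf R^{k-1}\times\mathbf R^k$ as a coordinate subspace of $\mathbf R^d$, and write $e_j$ for coordinate vectors. Fix $0<\rho'\le\rho\le K$ with $\rho/M$ and $\rho'/M$ rational. Put $u_j=\rho e_j\in\mathbf R^{k-1}$ for $j<k$, and $u_k=0$. Define the segments

$$\Lambda_j=\{(u_j,te_j):0\le t\le\rho'\},\qquad j=1,\dots,k .$$

Suppose that all inputs lie on these segments, with $N_j\ge1$ distinct inputs on $\Lambda_j$. From each segment, $S(b)$ contains nothing, one input or two adjacent inputs. The $2k$ endpoints are affinely independent, so the inputs are in general position.

Conversely, choose one input $(u_j,t_je_j)$ on each segment, and set

$$b=(y,t_1,\dots,t_k),\qquad y_j=(\rho^2-t_j^2+t_k^2)/2\rho\in[0,\rho]\quad(j<k).$$

The squared distance from $b$ to $(u_j,te_j)$ is $(t-t_j)^2$ plus a number independent of $j$ and $t$. Hence $S(b)$ is exactly the chosen set, and

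$$\prod_jN_j\le F\le2^k\prod_jN_j .\tag{3}$$

For the uniform distribution on the segments, (3) and Corollary 1(b) give $T=2k\log n+O_P(\log\log n)$.

Let $w_j$ be the norm of the part of $\boldsymbol g/\|\boldsymbol g\|$ on $\Lambda_j$. On one segment, $g$ is a multiple of a one-dimensional unit. Theorem 2 with $d=1$ therefore gives $|Z(\boldsymbol g)|\le\sqrt{(2+o_P(1))\log n}\,\sum_jw_j$, uniformly in $g$. A near-optimal fit must then have $\sum_jw_j\ge\sqrt k-o_P(1)$. Since $\sum_jw_j^2=1$, each $w_j^2$ tends to $1/k$.

Next let $0<\alpha<1$. Choose a segment uniformly and take $t=\rho'/J$, where $\mathbf P(J=l)\propto l^{-1/\alpha}$ for $l\ge1$. With probability tending to one, Assumption 1 holds with $B=O(\log n)$. Moreover,

$$\mathbf EN_j\asymp\sum_l\min(1,nl^{-1/\alpha})\asymp n^\alpha ,$$

and $\mathrm{Var}\,N_j\le\mathbf EN_j$ because occupancy indicators are negatively correlated. By (3) and Corollary 1(a), $T=2\alpha k\log n+O_P(\log\log n)$. We have proved the following.

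*Theorem 4:* For every $\kappa\in(0,k]$, there is an input distribution on $[-K,K]^d$ for which

$$T=2\kappa\log n+O_P(\log\log n).$$

For $\kappa=k$, one can take the uniform distribution on $\Lambda_1\cup\dots\cup\Lambda_k$. Then every near-optimal fit places a fraction $1/k+o_P(1)$ of $\|c\boldsymbol g\|^2$ on each segment. □

So the constant in Theorem 2 is optimal. For $d\ge3$, the width tends to zero by Corollary 2, yet the fitted values are shared equally among $k$ places a fixed distance apart. The cases $\kappa<1$ show that the lower bound $(2-\epsilon)\log n$ used in [10] can fail when inputs repeat.

### C. Networks

The closing discussion of [10] names nearly linearly dependent units as a possible second source of over-fitting, and leaves their role undecided. To separate this effect, consider nonzero networks $\boldsymbol f=\sum_{l=1}^mc_l\boldsymbol g_l$ with

$$\|\boldsymbol f\|\ge\lambda\sum_l|c_l|\,\|\boldsymbol g_l\| .\tag{4}$$

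Networks with nonnegative weights satisfy (4) with $\lambda=m^{-1/2}$. Let $T_m(\lambda)$ be the supremum of $Z^2(\boldsymbol f)$ under (4), so that $T_m(0)$ is unrestricted.

*Theorem 5:* For every $\mathbf X$ and $0<\lambda\le m^{-1/2}$, w.h.p.,

$$2m\log F_0-C\log\log n\le T_m(\lambda)\le2m\log F+C\log(L/\lambda),$$

$$T_m(\lambda)\le2mk\log n+C\log(\lambda^{-1}\log n).\qquad\square$$

The proof is in the Appendix. In the cases of Corollary 1, over-fitting is thus additive over units unless they cancel strongly. We now show that cancellation can break additivity.

Let $d\ge5$. The points $(u_j,0)$ lie on a sphere with center $o\in\mathbf R^{k-1}\times\{0\}$ and radius $r$. Take $\rho$ so small that this sphere, viewed in $\mathbf R^d$, lies in $[-K,K]^d$. All points of the segments are at distance at least $r$ from $o$. If $\rho'$ is small, there is a concentric sphere $\Sigma$ of radius $r'<r$ that encloses the midpoint of every chord $[x,y]$ joining two different segments. Such a chord meets $\Sigma$ at a point $z$ at distance at least $r-r'$ from both ends.

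Suppose that $x,y\in S(b)$, at distance $R\le2\sqrt dM$ from $b$. Then $R^2-\|z-b\|^2=\|z-x\|\,\|z-y\|$, and so

$$\|z-b\|\le R-h,\qquad h=(r-r')^2/(4\sqrt dM).\tag{5}$$

Let $\Sigma_0\subset\Sigma$ be a finite $h/2$-net. Draw each input uniformly from $\Sigma_0$ with probability $1/2$, and uniformly from the segments otherwise. Once all of $\Sigma_0$ has been sampled, (5) shows that no $S(b)$ meets two segments. With probability tending to one, we therefore have $\nu\le|\Sigma_0|+2$ and $n/3\le F_0\le F\le2^{|\Sigma_0|}(2n+1)$. Assumption 2 holds, so $L=O_P(\log n)$. Theorems 1 and 5 now apply with $\log F_0$ and $\log F$ both equal to $\log n+O_P(1)$.

On the other hand, the function $\phi(x)=1-\exp(r'^2-\|x-o\|^2)$ vanishes on $\Sigma_0$ and is positive on the segments. For any unit $g$, the product $g\phi$ is a network of two units, the second centered between $b$ and $o$. Apply Lemmas 5 and 6 of the Appendix to the inputs on the segments alone, dividing the target function in Lemma 5 by $\phi$. By (3), these networks reach $2k\log n-O_P(\log\log n)$. This gives the following.

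*Theorem 6:* For $d\ge5$, there are an input distribution and $\gamma>0$ such that

$$T=2\log n+O_P(\log\log n),\qquad T_2(n^{-\gamma})\le5\log n+O_P(\log\log n),$$

while $T_2(0)\ge2\lceil d/2\rceil\log n-O_P(\log\log n)$. □

Since $2\lceil d/2\rceil\ge6$, the two units of a near-optimal network must cancel to within a factor $n^{-\gamma}$, with probability tending to one. Near linear dependence is therefore a separate source of over-fitting.

## V. Conclusions and future works

We showed that, under weak conditions on the inputs, the degree of over-fitting of a Gaussian unit is twice the logarithm of the size of their Voronoi diagram. Its worst-case leading term is $2\lceil d/2\rceil\log n$. To leading order, this is the smallest penalty that rejects a unit fitted to pure noise for all inputs. The worst case occurs for inputs of intrinsic dimension one, so a low intrinsic dimension does not justify a smaller penalty.

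Our results concern global least squares in a fixed dimension. We have not determined whether the dependence on $\eta$ can be removed from Theorem 1. For unrestricted networks, Theorems 4 and 5 show that the worst-case coefficient of $\log n$ is at least $2m\lceil d/2\rceil$. Whether cancellation can raise it further remains open.

## APPENDIX

Here $\mathbf X$ is fixed. Let $\mathbf V$ be the set of all vectors $\boldsymbol g/\|\boldsymbol g\|$. Let $N(\epsilon,U)$ be the least number of Euclidean balls of radius $\epsilon$ that cover $U$. We always take $0<\epsilon\le1$. The first lemma is standard chaining, arranged to keep the leading constant.

*Lemma 1:* If a set $U$ of unit vectors satisfies $N(\epsilon,U)\le H\epsilon^{-q}$ for all $\epsilon$, where $H\ge1$ and $q\le C$, then w.h.p.

$$\sup_{v\in U}\langle\mathbf Y,v\rangle^2\le2\log H+C\log\log(nH).$$

**Proof.** Put $\ell=\log(nH)$. Take $2^{-j}/\ell$-nets $U_j\subset U$ with $|U_j|\le H(2^{j+1}\ell)^q$. For $j\ge1$, link each $v\in U_j$ to a nearest $v'\in U_{j-1}$. By the Gaussian tail bound, outside an event of probability $4/\ell$ we have $\langle\mathbf Y,v\rangle^2\le2\log(\ell|U_0|)$ on $U_0$, and

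$$|\langle\mathbf Y,v-v'\rangle|\le2^{1-j}\ell^{-1}\sqrt{2\log(2^j\ell|U_j|)}$$

on every link. The link bounds sum over $j$ to at most $C/\sqrt\ell$. Since $\log(\ell|U_0|)\le C\ell$, they add at most $C$ to the squared supremum. □

*Lemma 2:* Let $u,u'\in[0,\infty)^n$ with $\max_iu_i=1$. Suppose that for each $i$, either $|\log u_i-\log u_i'|\le\epsilon$ or $\max(u_i,u_i')\le\epsilon/n$. Then $u/\|u\|$ and $u'/\|u'\|$ are within $6\epsilon$.

**Proof.** We have $\|u-u'\|\le2\epsilon\|u\|+\epsilon\le3\epsilon\|u\|$. The normalized vectors are within $2\|u-u'\|/\|u\|$. □

*Lemma 3:* The cube $[-M,M]^d$ is covered by at most $C\nu^{d+1}F$ simplices, each spanned by vertices of a single cell $P_x$.

**Proof.** Let $F_x$ count the members of $\mathcal D$ that contain $x$. For $K<M'<M$, a vertex $v$ of $P_x\cap[-M',M']^d$ is determined by its active constraints, that is, by $S(v)\in\mathcal D$ and a face of the smaller cube. This polytope thus has at most $3^dF_x$ vertices. It converges to $P_x$ as $M'\uparrow M$, because $P_x$ is convex and contains the interior point $x$ of the cube. A limit of convex hulls of $N$ points is a convex hull of $N$ points, so $P_x$ also has at most $3^dF_x$ vertices.

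Each vertex lies on at most $\nu+2d$ facets. It therefore begins at most $(\nu+2d)^d$ maximal chains of faces $E_0\subset\dots\subset E_d=P_x$. Fix one vertex in each face. By induction on the dimension, the convex hulls of the fixed vertices along these chains cover $P_x$. Finally, $\sum_xF_x\le\nu F$. □

*Lemma 4:* $N(\epsilon,\mathbf V)\le CL^CF\epsilon^{-C}$.

**Proof.** Take a simplex from Lemma 3, with vertices $v_0,\dots,v_d$ in $P_x$. Let $s_{ij}$ be the value of (2) at $y=X_i$ and $v=v_j$, so that $s_{ij}\in\{0\}\cup[\eta,1]$. The numerator of (2) is affine in $v$. Hence every unit centered in the simplex satisfies

$$g(X_i)/g(x)=e^{-E_i},\qquad E_i=\sum_jt_js_{ij},$$

for some $t_j\ge0$. The largest of these ratios is $1$.

Put $A=\log(n/\epsilon)$. Let $\Gamma$ consist of $0$ and the geometric progression with first term $\epsilon/(2d+2)$ and ratio $1+\epsilon/(2A)$, stopped at its first term that is at least $A/\eta$. Then $|\Gamma|\le CL^2\epsilon^{-3}$. Round each $t_j$ down to $t_j'\in\Gamma$, and put $E_i'=\sum_jt_j's_{ij}\le E_i$.

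If $E_i'\ge A$, both $e^{-E_i}$ and $e^{-E_i'}$ are at most $\epsilon/n$. Otherwise $s_{ij}=0$ whenever $t_j'=\max\Gamma$, and so

$$E_i-E_i'\le\epsilon/2+\epsilon E_i'/(2A)\le\epsilon .$$

By Lemma 2, $|\Gamma|^{d+1}$ balls of radius $6\epsilon$ suffice for this simplex. Now use Lemma 3 and $\nu\le L$. □

The next lemma is a case of the classical description of the closure of an exponential family [1].

*Lemma 5:* Let $S\in\mathcal D$ be affinely independent, and let $h:\mathcal X\to[0,\infty)$ vanish outside $S$. Then $(h(X_i))_i$ is a limit of vectors $c\boldsymbol g$ with $c>0$.

**Proof.** By approximation we may assume $h>0$ on $S$. Write $S=S(b)$ with $b$ in the open cube, and let $R$ be the distance from $b$ to $S$. By affine independence, there are $z,z_0$ with $\langle z,x\rangle+z_0=\log h(x)$ on $S$. For small $b_0$, the center $b+b_0z$ is admissible, and the corresponding unit is proportional to

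$$\exp\{-(\|x-b\|^2-R^2)/2b_0+\langle z,x\rangle+z_0\}.$$

Let $b_0\to0$. □

Faces can overlap heavily, so the noise on them is far from independent. The next lemma handles all patterns of overlap by a Gaussian version of the Gumbel-max trick.

*Lemma 6:* Let $\mathcal H$ be a nonempty family of nonempty subsets of $\mathcal X$, each of size at most $d+1$. Let $\xi_x$, $x\in\mathcal X$, be i.i.d. $N(0,1)$, and put $\xi_x^+=\max(\xi_x,0)$. Then w.h.p. there are disjoint, possibly empty, sets $S_1,\dots,S_m$, each contained in a member of $\mathcal H$, with

$$\sum_{x\in S_l}(\xi_x^+)^2\ge2\log|\mathcal H|-C\log\log n\qquad(l=1,\dots,m).$$

**Proof.** Let $r$ be the most frequent size in $\mathcal H$. By averaging, there is a coloring of $\mathcal X$ with $r$ colors such that at least $|\mathcal H|/C$ members have exactly one point of each color. We run $m$ searches, each starting from this subfamily. At stage $j=1,\dots,r$, each search picks a point of color $j$ and keeps the members containing it. Choices are made by a fixed rule, so the families at the start of stage $j$ depend only on the variables of earlier colors.

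Consider one search at stage $j$. Suppose its family has $W$ members, of which $w_x$ contain the point $x$ of color $j$. We consider only points with $w_x\ge1$, and have $\sum_xw_x=W\le n^{d+1}$. Put $A=\log^2n$.

If some $w_x\ge W/A$, pick such a point and add nothing to $S_l$. Otherwise call $x$ *good* if

$$\xi_x\ge u_x:=\sqrt{2\log\{W/(Aw_x)\}} .$$

The conditional probability of this is at least $e^{-u_x^2/2}/\{C(1+u_x)\}\ge Aw_x/(CW\sqrt{\log n})$. The number of good points thus has mean at least $(\log n)^{3/2}/C$, and its variance is at most its mean. By Chebyshev's inequality, w.h.p. there are at least $m$ good points. Pick one that no other search has added to its set, and add it to $S_l$.

In both cases, $2\log W-2\log w_x$ is at most $2\log A$ plus the increase of $\sum_{x\in S_l}(\xi_x^+)^2$. After $r$ stages the family has one member. Summing over the stages proves the claim. □

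**Proof of Theorem 1.** The upper bound follows from Lemmas 1 and 4, since $F\le n^{d+1}$ and $L\ge\log n$.

For the lower bound, let $n_x$ be the multiplicity of $x$, and put $\xi_x=n_x^{-1/2}\sum_{i:X_i=x}Y_i$. Apply Lemma 6 with $m=1$ to the affinely independent members of $\mathcal D$. Set $h(x)=\xi_x^+/\sqrt{n_x}$ on $S_1$, and $h=0$ elsewhere. The vector $\boldsymbol h=(h(X_i))_i$ satisfies

$$\langle\mathbf Y,\boldsymbol h\rangle=\|\boldsymbol h\|^2=\sum_{x\in S_1}(\xi_x^+)^2 .$$

By Lemma 5 and (1), $T$ is at least this sum. □

For Theorem 2 we use Matoušek's shallow cutting lemma [17]. Take $N$ nonvertical hyperplanes in general position in $\mathbf R^{d+1}$, and $1\le j\le N$. The lemma states that the points with at most $j$ hyperplanes below them are covered by at most $C(N/j)^{\lfloor(d+1)/2\rfloor}$ possibly unbounded simplices, the interior of each being crossed by at most $j$ hyperplanes. Note that $\lfloor(d+1)/2\rfloor=k$. We restate this in the language of containers (cf. [4]).

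*Lemma 7:* Let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbf R^d$, and let $j\ge1$. There are at most $C(1+N/j)^k$ index sets of size at most $2j$, called containers, such that every set $\{i:\ell_i(y)<t\}$ of size at most $j$ lies in one of them. The same holds for the index sets cut off by halfspaces from $N$ points of $\mathbf R^{d+1}$.

**Proof.** The case $j\ge N$ is trivial. Each set in question is realized on an open set of pairs $(y,t)$. We may therefore perturb the graphs of the $\ell_i$ into general position, and realize each set at an interior point of a simplex of the cutting. For such a simplex, take the hyperplanes that cross it and those that pass entirely below it. There are at most $j$ of each kind.

For points $(a_i',a_i'')\in\mathbf R^d\times\mathbf R$, perturb the halfspace so that its boundary is not vertical, and use the two systems $\ell_i(y)=\langle y,a_i'\rangle\pm a_i''$. □

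The next lemma is the main step. It applies to any log-linear family on $n$ points. Dominating normalized functions by an envelope of small total mass is the idea behind sensitivity bounds [16]. Here we need many envelopes, and the point is to count them sharply.

*Lemma 8:* Let $a_1,\dots,a_n\in\mathbf R^{d+1}$. There is a set $\Omega$ of at most $Cn^k\log^4n$ positive vectors, each with $\sum_i\omega_i\le32$, with the following property. Every probability vector of the form $p_i=\exp(\langle\theta,a_i\rangle+\theta_0)$ satisfies $p\le\omega$ coordinatewise for some $\omega\in\Omega$.

**Proof.** Slabs have bounded VC dimension. By the $\epsilon$-net theorem [13], we can thus fix, for each index set $Q$, a subset $Q^*$ of size at most $C$ that meets every subset of $Q$ of size at least $|Q|/8$ cut out by a slab or a halfspace. Given $p$, we construct $\omega$ in three steps.

*Step 1: the small coordinates.* Let $I_1=\{i:p_i\ge1/n\}$, which is nonempty. Let $n_1$ be the power of two with $n_1/2<|I_1|\le n_1$. Lemma 7 gives a container $Q_1\supset I_1$ with $|Q_1|\le2n_1$, out of $C(n/n_1)^k$ possibilities. Let $I_2=\{i:p_i\ge12/n_1\}\subset I_1$. Outside $I_2$, the vector $p$ is dominated by

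$$\omega_i^{(1)}=1/n+(12/n_1)\mathbf 1\{i\in Q_1\},$$

whose sum is at most $25$. If $I_2$ is empty, we take $\omega=\omega^{(1)}$.

*Step 2: removing one parameter.* Otherwise let $n_2\le n_1$ be the power of two with $n_2/2<|I_2|\le n_2$. Lemma 7 inside $Q_1$ gives a container $Q_2\supset I_2$ with $|Q_2|\le2n_2$, out of $C(n_1/n_2)^k$ possibilities. As $|I_2|>|Q_2|/4$, there is $w\in Q_2^*\cap I_2$.

Fewer than $n_1/4$ indices have $p_i>4/n_1$. The slab $\{i:1/n\le p_i\le4/n_1\}$ therefore contains more than $|Q_1|/8$ elements of $Q_1$, and so contains some $u\in Q_1^*$. It follows that

$$\tau:=\langle\theta,a_w-a_u\rangle=\log(p_w/p_u)\in[1,\log n].$$

Round $\tau$ down to a multiple $\tau'$ of $1/\log n$. Put $\beta=\tau'/\tau\in[1-1/\log n,1]$ and $q_i=p_i^\beta$. Then $p_i\le q_i\le1$, and concavity gives $\sum_iq_i\le n^{1-\beta}<3$. The parameter $\beta\theta$ of $q$ lies in the $d$-dimensional affine space

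$$\Pi=\{y:\langle y,a_w-a_u\rangle=\tau'\}.$$

Given $Q_1$ and $Q_2$, there are at most $C\log^2n$ possibilities for $\Pi$.

*Step 3: the large coordinates.* Put $N=|Q_2|$. On $\Pi$, consider the $N^2$ affine functions

$$\ell_{ij}(y)=\log(j/N)-\langle y,a_i\rangle,\qquad i\in Q_2,\quad1\le j\le N .$$

The set $\{(i,j):\ell_{ij}(\beta\theta)<\beta\theta_0\}$ equals $\{(i,j):j<Nq_i\}$, which has at most $3N$ elements. Lemma 7 places it in a container $Q_3$ with $|Q_3|\le6N$, out of $Cn_2^k$ possibilities. For $i\in Q_2$, we then have

$$p_i\le q_i\le\omega_i^{(2)}:=\big(1+|\{j:(i,j)\in Q_3\}|\big)/N .$$

Set $\omega^{(2)}=0$ outside $Q_2$. Its sum is at most $7$, and $\omega=\omega^{(1)}+\omega^{(2)}$ dominates $p$.

There are at most $C\log^2n$ pairs $(n_1,n_2)$. For each pair, the number of resulting vectors is at most

$$C(n/n_1)^k(n_1/n_2)^kn_2^k\log^2n=Cn^k\log^2n .\qquad\square$$

**Proof of Theorem 2.** Apply Lemma 8 with $a_i=(X_i,\|X_i\|^2)$ and $p_i=v_i^2$, where $v\in\mathbf V$. Fix $\omega\in\Omega$. For the vectors dominated by $\omega$, the functions $f_v(i)=v_i/\sqrt{\omega_i}$ take values in $[0,1]$. Their logarithms lie in a translate of a linear space of dimension at most $d+2$, so their pseudo-dimension is at most $d+2$.

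By Haussler's bound [12], such a class has an internal $L_1(\mu)$ $\epsilon$-net of size at most $C\epsilon^{-(d+2)}$ for every probability measure $\mu$. With $\mu\propto\omega$, we have $\|v-v'\|^2\le32\|f_v-f_{v'}\|_{L_1(\mu)}$. Hence

$$N(\epsilon,\mathbf V)\le Cn^k(\log n)^4\epsilon^{-2(d+2)},\tag{6}$$

and Lemma 1 completes the proof. □

**Proof of Theorem 3.** We use the following consequence of the well-separated pair decomposition [2]. There is a list of at most $Cn$ pairs $(p,q)$ such that, for all distinct $x,y\in\mathcal X$, some listed pair satisfies $\|p-x\|,\|q-y\|\le\|x-y\|/4$.

Let $\|\boldsymbol g\|^2\ge\delta n$ and $x\in S(b)$, so that $g(x)^2\ge\delta$. Put

$$I=\{z\in\mathcal X:g(z)\ge(\epsilon/n)g(x)\},\qquad R=\log(1/\delta)+2\log(n/\epsilon).$$

All points of $I$ lie within $\sqrt{Rb_0}$ of $b$. If $I=\{x\}$, Lemma 2 places $\boldsymbol g/\|\boldsymbol g\|$ within $6\epsilon$ of the normalized indicator of $x$. There are at most $n$ such indicators.

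Otherwise let $y\in I$ be farthest from $x$. Take the listed pair $(p,q)$ for $(x,y)$, and put $r=\|p-q\|$. The set $Q=\{z\in\mathcal X:\|z-p\|\le3r\}$ contains $I$, and both $r$ and $\|b-p\|$ are at most $C\sqrt{Rb_0}$. With $\zeta=(z-p)/r$,

$$\log g(z)=\log g(p)+\Big\langle\frac{r(b-p)}{b_0},\zeta\Big\rangle-\frac{r^2}{2b_0}\|\zeta\|^2 .$$

The $d+1$ coefficients of the nonconstant terms are bounded by $CR$, and $\|\zeta\|\le3$ on $Q$. Round these coefficients to a grid of mesh $\epsilon/C$, and set the values outside $Q$ to zero. After division by $g(x)$, Lemma 2 applies. The normalized approximation depends only on $(p,q)$ and the rounded coefficients.

The restricted class is thus covered by $Cn(R/\epsilon)^{d+1}$ balls of radius $6\epsilon$. Since $R\le C\epsilon^{-1}\log(n/\delta)$, Lemma 1 applies with $H=Cn\log^{d+1}(n/\delta)$. □

**Proof of Theorem 5.** Under (4), we can write $\boldsymbol f/\|\boldsymbol f\|=\sum_l\alpha_lv_l$ with $v_l\in\mathbf V$ and $\sum_l|\alpha_l|\le1/\lambda$. Approximate each $v_l$ within $\lambda\epsilon$ and each $\alpha_l$ within $\epsilon/(2m)$. This covers the normalized networks by

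$$N(\lambda\epsilon,\mathbf V)^m\,\{C/(\lambda\epsilon)\}^m$$

balls of radius $2\epsilon$. The two upper bounds follow from Lemma 1, using Lemma 4 and (6) respectively.

For the lower bound, take $S_1,\dots,S_m$ from Lemma 6, and define $\boldsymbol h_l$ on $S_l$ as in the proof of Theorem 1. The supports are disjoint, so $\boldsymbol h=\sum_l\boldsymbol h_l$ satisfies

$$\langle\mathbf Y,\boldsymbol h\rangle=\|\boldsymbol h\|^2\ge2m\log F_0-C\log\log n .$$

If $\boldsymbol h=0$, the claimed bound is trivial. Otherwise Lemma 5 shows that $\boldsymbol h$ is a limit of networks with positive weights. These satisfy (4), and so $T_m(\lambda)\ge\|\boldsymbol h\|^2$. □
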